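\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\new}{\mathrm{new}}
\newcommand{\Fr}{\mathrm F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{\Large\bf Benign Overfitting in Factor-Driven Forecasting\\
via an Elementary Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Liao, Ma,
Neuhierl and Shi that Ridgeless regression with many noise predictors
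forecasts as well, asymptotically, as an oracle who observes the latent
factors. We compare the out-of-sample error with one quadratic form in the
training data, and read both the bias and the variance from that comparison.
The proof uses linear algebra and the inequalities of Markov, Jensen and
Cauchy--Schwarz. It needs no theory of principal components, no upper bound
on the spectrum of the idiosyncratic errors, and no imported result on random
matrices. Weak and serially dependent factors are allowed, and the
idiosyncratic errors need only four moments. The argument removes one term
from the original bias bound and also covers forecasts averaged over
artificial noise.
\end{abstract}

\section{Introduction}

A forecaster who works with a large panel of economic series seldom observes
the few variables that move them. She may estimate those variables, or she
may regress the target on the entire panel. When the number of predictors $p$
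exceeds the sample size $n$, the second choice fits the sample exactly.
\citet{LMNS}, henceforth LMNS, show that it nevertheless attains the oracle
mean squared error (MSE) if $n\ll p\ll n\psi$, where $\psi$ measures the
strength of the factors. Most of the predictors may be pure noise.

Their proof is spectral. It bounds both ends of the idiosyncratic spectrum by
the theorem of \citet{BaiYin}. It then splits the bias into three terms and
controls the leading one by two quoted facts about weak factor models: the
growth of the top sample eigenvalues, and the rate at which the top
eigenvectors approach the loadings. The extension to artificial noise also
draws on the spiked covariance theory of \citet{CHP}. Since the forecast
itself never estimates the factors, it is natural to ask for a proof that
does not estimate them either.

We give such a proof, for three results in turn, numbered as in LMNS.
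Theorem~\ref{th1}, the \emph{dense representation}, follows by trying one
coefficient vector in the population regression. Theorem~\ref{th2}, on
\emph{benign overfitting}, is the main theorem. We show that the
out-of-sample cost of any coefficient error $v$ is at most a multiple of
$(\|Xv\|^2+p\|v\|^2)/n$, where $X$ is the design matrix. For the Ridgeless
error this quantity is bounded directly, given a lower bound on $XX'$ that we
prove by integrating over a ball. Theorem~\ref{th3}, on \emph{intentionally
added noise}, holds because averaging over the noise at most doubles the same
quantity.

The shorter argument proves slightly more. The bias rate $p/(\psi n)+n/p$ of
LMNS becomes $p/(\psi n)$, and their assumption of distinct factor
eigenvalues is dropped. The closest other work is that of \citet{BSW} and
\citet{BBSW} on independent sub-Gaussian observations.
Section~\ref{sec:lit} compares the proofs and identifies the ideas we borrow.

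Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_\Fr$ is
the Frobenius norm, and $A^+$ is the Moore--Penrose inverse of $A$. We write
$A\preccurlyeq B$ when $B-A$ is positive semidefinite. Limits are taken as
$n\to\infty$, and $C$ is a constant, free of $n$, that may change between
appearances.

\section{Model and dense representation}

\subsection{The factor model}

For $t\in\{1,\ldots,n\}\cup\{\new\}$, the target and the $p$ predictors are
\begin{equation}\label{model}
y_t=\rho'f_t+\epsilon_{y,t},\qquad x_t=\Lambda f_t+u_t,\qquad
\Lambda=\begin{pmatrix}\Lambda_I\\0\end{pmatrix}.
\end{equation}
The number $K$ of factors is fixed, and $\rho$ and $\Lambda$ are nonrandom.
The block $\Lambda_I$ has $p_0\asymp n$ rows, one for each informative
predictor. Stacking the $n$ training observations as rows gives
$y=F\rho+\epsilon_y$ and $X=F\Lambda'+U=(X_I,X_N)$, where $X_I$ has $p_0$
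columns.

\begin{assumption}\label{a1}\leavevmode
\begin{enumerate}
\item All $K$ eigenvalues of $\Lambda'\Lambda=\Lambda_I'\Lambda_I$ are of
exact order $\psi=\psi_{p,n}$, where $\psi\to\infty$ and $\psi=O(p_0)$.
\item $\Sigma_u=\E u_tu_t'$ satisfies
$c_uI_p\preccurlyeq\Sigma_u\preccurlyeq C_uI_p$ for constants $c_u,C_u>0$.
\item $\|\rho\|=O(1)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a2}\leavevmode
\begin{enumerate}
\item $U=W\Sigma_u^{1/2}$ and $u_\new=\Sigma_u^{1/2}w_\new$. The entries of
$W$ and $w_\new$ are i.i.d.\ with mean zero, variance one and fourth moment
at most a constant $\mu_4$. They are jointly independent of
$(F,f_\new,\epsilon_y,\epsilon_{y,\new})$.
\item Given $(F,f_\new)$, the $n+1$ errors $\epsilon_{y,t}$ are independent,
with mean zero and constant variance $\sigma_\epsilon^2$.
\item $\|\E[f_\new f_\new'\mid F]\|\le C_f$ for a constant $C_f$.
\end{enumerate}
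\end{assumption}

These are Assumptions 1 and 2 of LMNS without their condition 2(iv) on
distinct eigenvalues. Like them, we maintain throughout that the factors are
nondegenerate: for a fixed positive definite $\Sigma_f$,
\begin{equation}\label{nondeg}
\E f_tf_t'=\Sigma_f\quad(t\le n),\qquad \|(F'F/n)^{-1}\|=O_P(1),
\end{equation}
where the inverse exists with probability tending to one. Any stationary
ergodic sequence with second moment $\Sigma_f$ qualifies.

\begin{remark}
LMNS use the two parts of \eqref{nondeg} in the proofs of their Theorem~1 and
Lemma~3(iii), respectively, although neither is among their numbered
assumptions. The second part cannot simply be omitted. Take $K=\rho=1$ and
$f_1=\cdots=f_n=\xi$, with $\xi$ and $f_\new$ independent Bernoulli$(1/2)$.
When $\xi=0$ we have $y=\epsilon_y$, so the forecast is uncorrelated with
$f_\new$. The excess MSE given $X$ is therefore at least
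$P(\xi=0\mid X)/2$. This bounded variable has mean $1/4$ and cannot vanish in
probability.
\end{remark}

\subsection{The dense working model}

Let $\beta=(\E x_tx_t')^{-1}\E x_ty_t$ and
$\sigma_e^2=\E(y_t-x_t'\beta)^2$. The approximation error of this working
model is $r_t=\rho'f_t-x_t'\beta$. Its training values form the vector
\[
r=F\rho-X\beta=F(\rho-\Lambda'\beta)-U\beta .
\]

\begin{theorem}\label{th1}
Under Assumptions \ref{a1} and \ref{a2},
\begin{enumerate}
\item $\|\beta\|^2+\|\rho-\Lambda'\beta\|^2=O(1/\psi)$;
\item $\sigma_e^2-\sigma_\epsilon^2=\E\|r\|^2/n=O(1/\psi)$.
\end{enumerate}
\end{theorem}

These bounds suffice for the main theorem, so we never solve for $\beta$ in
terms of the loadings.

\section{Noise regularization}

Write $B_X=X^+=(X'X)^+X'$ and $A_X=B_XX-I_p$. The Ridgeless estimator is
$\widehat\beta=B_Xy$. Since $y=X\beta+r+\epsilon_y$, its error is
\begin{equation}\label{decomp}
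\widehat\beta-\beta=\delta_\beta+B_X\epsilon_y,\qquad
\delta_\beta=A_X\beta+B_Xr .
\end{equation}

\subsection{One quadratic form for bias and variance}

A coefficient error $v$ moves the forecast by $f_\new'\Lambda'v+u_\new'v$.
The first term is the difficult one, because $\|\Lambda\|$ diverges. We
compare it with
\[
Q(v)=\frac{\|Xv\|^2+p\|v\|^2}{n}.
\]
Regressing $Xv$ on the true factors recovers $\Lambda'v$, up to an error of
order $\sqrt{p/n}\,\|v\|$. Lemma~\ref{lem:compare} makes this precise:
$\|\Lambda'v\|^2\le\kappa Q(v)$ for all $v$ at once, with $\kappa=O_P(1)$.

The form $Q$ is easy to bound on vectors $v=A_Xb+B_Xz$. The matrix $-A_X$ is
the orthogonal projection onto the null space of $X$, and $B_Xz$ is
orthogonal to that space. Hence $\|v\|^2\le\|b\|^2+\|B_Xz\|^2$. Moreover,
$Xv=XX^+z$ is an orthogonal projection of $z$. For all $b\in\R^p$ and
$z\in\R^n$, therefore,
\begin{equation}\label{key}
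nQ(A_Xb+B_Xz)\le p\|b\|^2+\|z\|^2+p\|B_Xz\|^2 .
\end{equation}
The noise predictors act on the last term: when $p\gg n$,
Lemma~\ref{lem:lower} gives $p\|B_X\|^2=O_P(1)$. The choice $(b,z)=(\beta,r)$
in \eqref{key} will then bound the bias, and the choice $b=0$ will bound the
factor part of the variance.

\subsection{Scenario I: noise of unknown identity}

A forecaster who cannot tell $X_I$ from $X_N$ uses
$\widehat y_\new=x_\new'\widehat\beta$.

\begin{theorem}\label{th2}
Let Assumptions \ref{a1} and \ref{a2} hold, with $n=o(p)$.
\begin{enumerate}
\item The squared bias and the variance satisfy
\[
\E[(x_\new'\delta_\beta)^2\mid X]=O_P\Big(\frac{p}{\psi n}\Big),\qquad
\E[(x_\new'B_X\epsilon_y)^2\mid X]=O_P\Big(\frac1n+\frac np\Big).
\]
\item If also $p=o(\psi n)$, then
$\E[(y_\new-\widehat y_\new)^2\mid X]\stackrel{P}{\to}\sigma_\epsilon^2$.
\end{enumerate}
\end{theorem}

This contains Theorem 2 of LMNS, whose bias bound has the additional term
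$n/p$. As in their statement, we condition on the observed design $X$ alone,
although $\delta_\beta$ also depends on the latent $F$. The random constants
in our two lemmas are functions of $X$, so they pass through this conditional
expectation.

\subsection{Scenario II: noise added by the forecaster}

Now let $X_N$ consist of $m=p-p_0$ columns of i.i.d.\ $N(0,1)$ entries, drawn
independently of everything else. Let $\E_N$ integrate over $X_N$ only, and
let $J$ be the $p\times p$ projection that sets the last $m$ coordinates to
zero. The denoised forecast of LMNS averages over the noise and discards its
coefficients:
\[
\widehat y^*_\new=x_\new'J\,\E_N\widehat\beta .
\]
The added predictors are uncorrelated with the target and with the
informative predictors. Thus $J\beta=\beta$, and $r$ does not involve $X_N$.
Put $A_X^*=\E_NA_X$, $B_X^*=\E_NB_X$ and $\delta_\beta^*=A_X^*\beta+B_X^*r$.
Then \eqref{decomp} gives
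\begin{equation}\label{decompstar}
\widehat y^*_\new-x_\new'\beta
=x_\new'J\delta_\beta^*+x_\new'JB_X^*\epsilon_y .
\end{equation}

\begin{theorem}\label{th3}
In this scenario, let Assumptions \ref{a1} and \ref{a2} hold, with $n=o(p)$.
\begin{enumerate}
\item The squared bias and the variance satisfy
\begin{align*}
\E[(x_\new'J\delta^*_\beta)^2\mid X_I]&=O_P\Big(\frac{p}{\psi n}\Big),\\
\E[(x_\new'JB^*_X\epsilon_y)^2\mid X_I]
&=O_P\Big(\frac1n+\frac{np_0}{p^2}\Big).
\end{align*}
\item If also $p=o(\psi n)$, then
$\E[(y_\new-\widehat y^*_\new)^2\mid X_I]\stackrel{P}{\to}\sigma_\epsilon^2$.
\end{enumerate}
\end{theorem}

These are the rates stated in Theorem 3 of LMNS, who write $x_\new$ for our
$Jx_\new$. Their proof refers the bias back to Scenario~I and reports
$p/(\psi n)+n/p$, which is weaker than the stated rate. The difference
matters for their tuning rule $p\asymp(np_0)^{2/3}$. With
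$\psi\asymp p_0\asymp n$, the two terms are then of order $n^{-2/3}$ and
$n^{-1/3}$. Our proof gives the stated rate, on which that rule rests.

\subsection{Relation with earlier proofs}\label{sec:lit}

\citet{BSW} study the Ridgeless estimator in the factor regression model with
i.i.d.\ sub-Gaussian data. They show that $\|\beta\|\to0$ and obtain, in our
notation, a bias of order $p/(\psi n)$ and a variance of order
$(1/n+n/p)\log n$. \citet{BBSW} recover such bounds from a master theorem for
a class of linear predictors. That theorem uses a deviation inequality for
$\|U\|$, contains a term $(\log n)/n$, and leaves the smallest singular value
of $X$ to be bounded separately. The sharper bias rate is thus known in their
setting. Their bounds are nonasymptotic and allow $K$ to grow, but they do
not cover dependent factors or errors with only four moments.

Our argument is simpler than these and that of LMNS in three respects.
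First, Lemma~\ref{lem:compare} holds for every $v$, so a single inequality
serves for the projection bias, the approximation bias and the factor
variance, in both scenarios. Second, it requires only the second moment of
the $K$ rows of $F^+U$, and $\|U\|$ is never bounded. Third, the one
eigenvalue bound that remains, Lemma~\ref{lem:lower}, has a direct proof
without nets, truncation or limit theorems for spectra.

The ingredients have precedents. The substitution $\Lambda'=F^+(X-U)$ is used
by \citet{BSW}, and by LMNS for one variance term. Bounding prediction error
by in-sample error and a norm is the strategy of \citet{CL} and \citet{ZKSS}.
They justify it for Gaussian designs, by empirical process bounds and by the
Gaussian min--max theorem respectively. The first step of
Lemma~\ref{lem:lower} reproves a consequence of
\citet[Theorem~3.1]{Oliveira}. Its idea, smoothing the quadratic form before
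taking expectations, is the PAC-Bayesian method of \citet{AC} and
\citet{Oliveira}; \citet{Mourtada} uses it with non-Gaussian smoothing. We
smooth over a solid ball, which reduces the method to Jensen's inequality and
a ratio of volumes. That random predictors act as a Ridge penalty was
observed by \citet{KLS}.

Recent work follows more general routes. \citet{CHPet} obtain benign
overfitting in factor models by verifying the conditions of \citet{BLLT}.
\citet{ALSS} treat minimum $\ell_q$-norm interpolation of i.i.d.\ data under
weak moment conditions, through theorems of Dvoretzky--Milman type. None of
the results cited in this section is used in our proofs.

\section{Conclusion}

Benign overfitting in the factor model rests on three facts. The population
coefficient is small (Theorem~\ref{th1}). The factor exposure of any
coefficient vector is controlled by its fitted values and its length
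(Lemma~\ref{lem:compare}). Many predictors make the pseudoinverse small
(Lemma~\ref{lem:lower}). Each has an elementary proof, and together they give
the oracle MSE whether the noise comes with the data or is added to it.

\appendix
\section{Proofs}

We take $n$ large enough that $p\ge n$. Markov's inequality is used in two
forms. For $Z\ge0$, if $\E Z=O(a_n)$, then $Z$ and its conditional
expectations are $O_P(a_n)$. If some conditional expectation of $Z$ is
$O_P(a_n)$, then so is $Z$.

\subsection{Proof of Theorem \ref{th1}}

\begin{proof}
The terms $f_t$, $u_t$ and $\epsilon_{y,t}$ have zero cross moments. Hence
$\beta$ minimizes
\[
\E(y_t-x_t'b)^2-\sigma_\epsilon^2=\E(\rho'f_t-x_t'b)^2
=(\rho-\Lambda'b)'\Sigma_f(\rho-\Lambda'b)+b'\Sigma_ub .
\]
At $b=\Lambda(\Lambda'\Lambda)^{-1}\rho$ the first term on the right is zero,
and the second is at most $C_u\rho'(\Lambda'\Lambda)^{-1}\rho=O(1/\psi)$. The
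value at $\beta$ is no larger, which proves (ii). Part (i) follows because
the eigenvalues of $\Sigma_f$ and $\Sigma_u$ are bounded away from zero.
\end{proof}

\subsection{Auxiliary lemmas}

Both lemmas are stated under the hypotheses of Theorem~\ref{th2}(i).

\begin{lemma}\label{lem:compare}
$\kappa:=\sup_{v\ne0}\|\Lambda'v\|^2/Q(v)=O_P(1)$.
\end{lemma}

\begin{proof}
By \eqref{nondeg}, $F^+F=I_K$ with probability tending to one. On that event
$\Lambda'v=F^+Xv-F^+Uv$, so Cauchy--Schwarz gives
\[
\kappa\le n\|F^+\|_\Fr^2+\frac np\|F^+U\|_\Fr^2 .
\]
Since $\E[UU'\mid F]=\tr(\Sigma_u)I_n\preccurlyeq C_upI_n$, the mean of the
right side given $F$ is at most $(1+C_u)\tr\{(F'F/n)^{-1}\}=O_P(1)$.
\end{proof}

\begin{lemma}\label{lem:lower}
$\tau:=p\|B_X\|^2=O_P(1)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: a lower bound for $WW'$.} Let $D=I_n-WW'/p$ and
$s=\sqrt{np}$. Fix $v\in\R^n$ with $\|v\|\le2$. The entries $z_1,\ldots,z_p$
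of $W'v$ are independent, with $\E z_j^2=\|v\|^2$ and
$\E z_j^4\le(\mu_4+3)\|v\|^4\le2\nu$, where $\nu=8(\mu_4+3)$. As
$e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\begin{equation}\label{mgf}
\E e^{s\,v'Dv}=e^{s\|v\|^2}\prod_{j=1}^p\E e^{-sz_j^2/p}
\le e^{s\|v\|^2}\Big(1-\frac{s\|v\|^2}{p}+\frac{\nu s^2}{p^2}\Big)^p
\le e^{\nu n}.
\end{equation}

Let $\mathbb B$ be the unit ball of $\R^n$, and let $v_0$ be a unit vector
with $v_0'Dv_0=\lambda_{\max}(D)$. The uniform distribution on $\mathbb B$
has mean zero and covariance $I_n/(n+2)$. The average of $v'Dv$ over
$v_0+\mathbb B$ is therefore $Z=\lambda_{\max}(D)+\tr(D)/(n+2)$. Jensen's
inequality and the inclusion $v_0+\mathbb B\subset2\mathbb B$ give
\[
e^{sZ}\le\frac1{\vol(\mathbb B)}\int_{2\mathbb B}e^{s\,v'Dv}\,dv .
\]
The domain of integration is not random, so \eqref{mgf} yields
$\E e^{sZ}\le2^ne^{\nu n}$. By Markov's inequality,
$P\{Z>(\nu+1)\sqrt{n/p}\}\le(2/e)^n$. Also, $\tr(D)/n$ has mean zero and
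variance at most $\mu_4/(np)$. Thus $\lambda_{\max}(D)\le o_P(1)$, that is,
$\lambda_{\min}(WW')\ge p(1-o_P(1))$.

\textbf{Step 2: removing the factors.} Let $\Pi$ be the orthogonal projection
onto the column space of $\Sigma_u^{-1/2}\Lambda$. Then
$X\Sigma_u^{-1/2}(I_p-\Pi)=W(I_p-\Pi)$, and so
\[
XX'\succcurlyeq c_uX\Sigma_u^{-1}X'\succcurlyeq c_u(WW'-W\Pi W').
\]
Because $\E\tr(W\Pi W')=nK=o(p)$, we get
$\lambda_{\min}(XX')\ge c_up(1-o_P(1))$. Finally,
$\|B_X\|^2=1/\lambda_{\min}(XX')$ whenever $XX'$ is invertible.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

\begin{proof}
By Assumption~\ref{a2}(i), $U$ is independent of $(F,f_\new)$, and $u_\new$
is centered and independent of all three. For any functions $a$ and $v$ of
$(F,U)$, it follows that
\begin{equation}\label{test}
\E[(f_\new'a+u_\new'v)^2\mid F,U]\le C_f\|a\|^2+C_u\|v\|^2 .
\end{equation}

\textbf{Bias.} Apply \eqref{test} with $v=\delta_\beta$ and
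$a=\Lambda'\delta_\beta$. Since $\|v\|^2\le Q(v)$, the bound is at most
$C(1+\kappa)Q(\delta_\beta)$. Now use \eqref{key} with $(b,z)=(\beta,r)$. As
$\kappa$ and $\tau$ are functions of $X$, Theorem~\ref{th1} and the two
lemmas give
\begin{equation}\label{bias}
\E[(x_\new'\delta_\beta)^2\mid X]
\le C(1+\kappa)\,\frac{p\|\beta\|^2+(1+\tau)\E[\|r\|^2\mid X]}{n}
=O_P\Big(\frac{p}{\psi n}\Big).
\end{equation}

\textbf{Variance.} Let $B$ be any $p\times n$ matrix that is a function of
$X$. Integrating out $\epsilon_y$, and then applying \eqref{test} to each
column of $B$, gives
\begin{equation}\label{var}
\E[(x_\new'B\epsilon_y)^2\mid X]
=\sigma_\epsilon^2\,\E[\|B'x_\new\|^2\mid X]
\le C\big(K\|\Lambda'B\|^2+\|B\|_\Fr^2\big),
\end{equation}
because $\Lambda'B$ has $K$ rows. Take $B=B_X$. By \eqref{key} with $b=0$ we
have $\|\Lambda'B_X\|^2\le\kappa(1+\tau)/n$, while
$\|B_X\|_\Fr^2\le n\tau/p$. This proves (i).

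\textbf{Part (ii).} By \eqref{decomp},
\[
y_\new-\widehat y_\new
=\epsilon_{y,\new}+r_\new-x_\new'\delta_\beta-x_\new'B_X\epsilon_y .
\]
Given $X$, the first term has second moment $\sigma_\epsilon^2$ and is
orthogonal to the others. The second is
$f_\new'(\rho-\Lambda'\beta)-u_\new'\beta$, whose conditional second moment
is $O(1/\psi)$ by \eqref{test} and Theorem~\ref{th1}. Those of the last two
terms are $o_P(1)$ by (i).
\end{proof}

\subsection{Proof of Theorem \ref{th3}}

\begin{proof}
We replace $\kappa$ and $\tau$ by constants that do not involve $X_N$, and
then average \eqref{key}.

\textbf{Constants.} Let $\kappa^*\le\kappa$ be the supremum in
Lemma~\ref{lem:compare} restricted to vectors with $v=Jv$. It is $O_P(1)$ and
a function of $X_I$ alone. Since $p_0\asymp n=o(p)$, we have $m/p\to1$, and
we may assume $m\ge n+2$. Then
\[
M:=\E_N(XX')^{-1}\preccurlyeq\E_N(X_NX_N')^{-1}=\frac{I_n}{m-n-1}.
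\]
The equality is the usual inverse Wishart mean. Off-diagonal entries have
mean zero by sign symmetry of the rows. Each diagonal entry is the reciprocal
of the squared distance from one row to the span of the others, and that
squared distance is $\chi^2_{m-n+1}$. Hence
$p\,\E_N\|B_Xz\|^2=p\,z'Mz\le\tau^*\|z\|^2$, where $\tau^*=p/(m-n-1)\to1$.

\textbf{Averaging.} Let $v=(v_I',v_N')'$ be a square integrable function of
$X_N$. For every unit vector $a\in\R^n$ we have $\E_N\|X_N'a\|^2=m$, so
Cauchy--Schwarz gives $\|\E_N(X_Nv_N)\|^2\le m\,\E_N\|v_N\|^2$. Since
$XJ\,\E_Nv=\E_N(Xv)-\E_N(X_Nv_N)$,
\[
nQ(J\,\E_Nv)\le\E_N\big(2\|Xv\|^2+2m\|v_N\|^2+p\|v_I\|^2\big)
\le2n\,\E_NQ(v).
\]
Together with \eqref{key}, this shows that for all $b$ and $z$,
\begin{equation}\label{keystar}
nQ(JA_X^*b+JB_X^*z)\le2\big\{p\|b\|^2+(1+\tau^*)\|z\|^2\big\}.
\end{equation}

\textbf{Bias.} Apply \eqref{test} with $v=J\delta_\beta^*$ and
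$a=\Lambda'v$, and \eqref{keystar} with $(b,z)=(\beta,r)$. As in
\eqref{bias},
\[
\E[(x_\new'J\delta^*_\beta)^2\mid X_I]
\le C(1+\kappa^*)\,\frac{p\|\beta\|^2+(1+\tau^*)\E[\|r\|^2\mid X_I]}{n}
=O_P\Big(\frac{p}{\psi n}\Big).
\]

\textbf{Variance.} Use \eqref{var} with $B=JB_X^*$. The right side is then a
function of $X_I$, so it also bounds the expectation given $X_I$. By
\eqref{keystar} with $b=0$, we have
$\|\Lambda'B\|^2\le2\kappa^*(1+\tau^*)/n$. The first $p_0$ rows of $B$ form
$X_I'M$ and the others vanish. Therefore
\[
\|B\|_\Fr^2\le\frac{\|X_I\|_\Fr^2}{(m-n-1)^2}
=O_P\Big(\frac{np_0}{p^2}\Big),
\]
because
$\E\|X_I\|_\Fr^2\le n\{\tr(\Lambda\Sigma_f\Lambda')+C_up_0\}=O(np_0)$. This
proves (i).

\textbf{Part (ii).} By \eqref{decompstar}, the forecast error is
$\epsilon_{y,\new}+r_\new$ minus the two terms bounded in (i). Both bounds
vanish, since $np_0/p^2\le n/p$. The terms $\epsilon_{y,\new}$ and $r_\new$
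are treated as in Theorem~\ref{th2}, now given $X_I$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adamczak et~al.(2026)]{ALSS}
Adamczak, R., G.~Lecu\'e, Z.~Shang, and M.~Strzelecka (2026).
Benign overfitting property of the minimum $\ell_q$-norm interpolant
estimator in regression problem via feature space decomposition.
arXiv:2610.24350.

\bibitem[Audibert and Catoni(2011)]{AC}
Audibert, J.-Y. and O.~Catoni (2011).
Robust linear least squares regression.
\emph{Annals of Statistics} 39, 2766--2794.

\bibitem[Bai and Yin(1993)]{BaiYin}
Bai, Z.~D. and Y.~Q. Yin (1993).
Limit of the smallest eigenvalue of a large dimensional sample covariance
matrix. \emph{Annals of Probability} 21, 1275--1294.

\bibitem[Bartlett et~al.(2020)]{BLLT}
Bartlett, P.~L., P.~M. Long, G.~Lugosi, and A.~Tsigler (2020).
Benign overfitting in linear regression.
\emph{Proceedings of the National Academy of Sciences} 117, 30063--30070.

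\bibitem[Bing et~al.(2021)]{BBSW}
Bing, X., F.~Bunea, S.~Strimas-Mackey, and M.~Wegkamp (2021).
Prediction under latent factor regression: Adaptive PCR, interpolating
predictors and beyond. \emph{Journal of Machine Learning Research} 22.
arXiv:2007.10050.

\bibitem[Bunea et~al.(2022)]{BSW}
Bunea, F., S.~Strimas-Mackey, and M.~Wegkamp (2022).
Interpolating predictors in high-dimensional factor regression.
\emph{Journal of Machine Learning Research} 23. arXiv:2002.02525.

\bibitem[Cai et~al.(2020)]{CHP}
Cai, T.~T., X.~Han, and G.~Pan (2020).
Limiting laws for divergent spiked eigenvalues and largest nonspiked
eigenvalue of sample covariance matrices.
\emph{Annals of Statistics} 48, 1255--1280.

\bibitem[Carriero et~al.(2026)]{CHPet}
Carriero, A., F.~Huber, and D.~Pettenuzzo (2026).
Double descent and benign overfitting in macroeconomic forecasting.
arXiv:2605.15358.

\bibitem[Chinot and Lerasle(2020)]{CL}
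Chinot, G. and M.~Lerasle (2020).
On the robustness of the minimum $\ell_2$ interpolator. arXiv:2003.05838.

\bibitem[Kobak et~al.(2020)]{KLS}
Kobak, D., J.~Lomond, and B.~Sanchez (2020).
The optimal ridge penalty for real-world high-dimensional data can be zero or
negative due to the implicit ridge regularization.
\emph{Journal of Machine Learning Research} 21.

\bibitem[Liao et~al.(2023)]{LMNS}
Liao, Y., X.~Ma, A.~Neuhierl, and Z.~Shi (2023).
Benign overfitting in economic forecasting via noise regularization.
arXiv:2312.05593. Theorem numbers refer to the version with this title.

\bibitem[Mourtada(2022)]{Mourtada}
Mourtada, J. (2022).
Exact minimax risk for linear least squares, and the lower tail of sample
covariance matrices. \emph{Annals of Statistics} 50. arXiv:1912.10754.

\bibitem[Oliveira(2013)]{Oliveira}
Oliveira, R.~I. (2013).
The lower tail of random quadratic forms, with applications to ordinary least
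squares and restricted eigenvalue properties. arXiv:1312.2903.

\bibitem[Zhou et~al.(2021)]{ZKSS}
Zhou, L., F.~Koehler, D.~J. Sutherland, and N.~Srebro (2021).
Optimistic rates: A unifying theory for interpolation learning and
regularization in linear regression. arXiv:2112.04470.

\end{thebibliography}

\end{document}
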